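# Global Identification for the (R)GCov Estimator: $2p$ Lags Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Generalized Covariance (GCov) estimator of a mixed causal-noncausal VAR($p$) model, and its ridge-regularized version (RGCov), look for coefficients whose residuals show no pairwise dependence at lags $1,\dots,H$. Their asymptotic theory assumes that only the true coefficients have this property. We prove that this holds with $H=2p$, whatever the dimension $n$ and the number of noncausal roots, if the errors have a finite mean and no linear combination of $p$ consecutive observations is Gaussian. The error components may be arbitrarily dependent, and one non-Gaussian shock is generically enough. The number $2p$ cannot be lowered in any dimension $n\ge3$. Without a mean, $np$ lags suffice when no linear combination of the errors is Gaussian. Transformations applied component by component identify the model from $p$ lags for three broad classes of errors, but they can also fail at all lags at once. It follows that the RGCov estimator with trigonometric transformations is consistent under conditions on the error distribution and the roots alone, however fast the number of transformations grows.

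## 1 Introduction

Vector autoregressions with roots on both sides of the unit circle provide stationary models of bubbles and other locally explosive episodes [Lanne and Saikkonen (2013), Gourieroux and Jasiak (2017), Davis and Song (2020)]. Second-order moments do not reveal on which side a root lies. The GCov estimator of Gourieroux and Jasiak (2017, 2023) therefore minimizes the autocorrelations of nonlinear functions of the residuals, up to a fixed lag $H$. Giancaterini et al. (2025) add a ridge term, so that many series and many functions can be used. The appeal of both estimators is that they are meant to require nothing of the error distribution beyond non-Gaussianity.

This property is assumed in the existing theory. The consistency results take as a hypothesis that the nonlinear autocovariances at lags $1,\dots,H$ vanish only at the true parameter [Gourieroux and Jasiak (2023), Proposition 1; Giancaterini et al. (2025), Assumption A.1 iii); Jasiak and Manafi Neyazi (2026)]. Cubadda et al. (2024) document numerically how poorly chosen transformations lead to wrong causal and noncausal orders. To our knowledge, it has not been established that any finite $H$ works for general non-Gaussian errors, or how $H$ should depend on the dimension.

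Earlier identification results use restrictions at all lags. For scalar processes, Findley (1986), Cheng (1992) and Gourieroux and Zakoian (2015) study the uniqueness of the representation with i.i.d. errors, and Velasco (2022) works with pairwise independence at every lag. For vector processes, Chan and Ho (2004), Chan et al. (2006) and Gourieroux et al. (2020) compare representations with i.i.d. errors, under conditions on the cumulants or on the dependence between components. Velasco (2023) uses higher-order spectra, with either a full-rank array of third cumulants or components that are independent up to order four with nonzero kurtosis.

This paper shows that pairwise independence at $2p$ lags identifies the model, and that $2p-1$ lags do not. The result needs no variance, density, cumulant condition or independence between components. It allows for Gaussian shocks, provided that the dynamics mix them with non-Gaussian ones. In particular, two lags suffice for a VAR(1) of any dimension.

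The problem is related to the Darmois–Skitovich theorem on independent linear forms. The vector versions of that theorem require invertible coefficient matrices [Ghurye and Olkin (1962), Ibragimov (2014)]. Here the matrices are typically singular, since flipping one root perturbs the model by a matrix of rank one. With singular matrices, the dependence created by one shock can be cancelled exactly by another, as our counterexample with $2p-1$ lags shows. We therefore prove a version of the theorem for stationary filters with arbitrary coefficients. Its proof follows the classical route from finite moments to entire characteristic functions and Marcinkiewicz's theorem, associated with Zinger [see Kagan et al. (1973)].

Section 2 presents the model and the estimators. Section 3 states the identification results and their consequences for the RGCov estimator. Section 4 gives two counterexamples, and Section 5 concludes. The proofs are gathered in Appendix A.

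## 2 The VAR Model and the Identification Problem

### 2.1 The Model

Let $\theta\in\mathbb R^{pn^2}$ collect the entries of $n\times n$ matrices $\Phi_1,\dots,\Phi_p$, and write $\Phi(z;\theta)=I-\Phi_1z-\dots-\Phi_pz^p$. The observed process is the strictly stationary solution of

$$\Phi(L;\theta_0)Y_t=u_t. \tag{2.1}$$

The following assumption is maintained throughout.

**Assumption 1:**

i) $\det\Phi(z;\theta_0)\ne0$ for $|z|=1$.

ii) The errors $u_t$ are i.i.d., are not concentrated on an affine hyperplane, and satisfy $E|u_t|^\epsilon<\infty$ for some $\epsilon>0$.

Put $X_t=(Y_t',\dots,Y_{t-p+1}')'$. We use two forms of non-Gaussianity, and we count constants as Gaussian.

**Assumption 2:** There is no $a\neq0$ such that $a'X_t$ is Gaussian.

**Assumption 3:** There is no $a\neq0$ such that $a'u_t$ is Gaussian.

Assumption 3 implies Assumption 2 (see Appendix A). For $p=1$, Assumption 2 says that no portfolio of the observed series is normally distributed.

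For any $\theta$, including values with unit roots, the residual is a two-sided moving average:

$$u_t(\theta)=\Phi(L;\theta)Y_t=\sum_{j\in\mathbb Z}B_ju_{t-j},\qquad B(z)=\Phi(z;\theta)\Phi(z;\theta_0)^{-1}. \tag{2.2}$$

The $B_j$ are the Laurent coefficients of $B(z)$ on the unit circle, and they decay geometrically. As a rational function, $B$ satisfies $B(0)=I$. When there are noncausal roots, this value generally differs from the coefficient $B_0$.

### 2.2 The GCov and RGCov Estimators

Let $v_t(\theta)$ be a vector of $K$ transformations of $u_t(\theta)$, with autocovariances $\Gamma(h;\theta)$ and sample autocovariances

$$\hat\Gamma_T(h;\theta)=\frac1T\sum_{t=h+1}^T[v_t(\theta)-\bar v(\theta)][v_{t-h}(\theta)-\bar v(\theta)]'.$$

The RGCov estimator $\hat\theta_T$ minimizes

$$L_T(\theta)=\sum_{h=1}^H \mathrm{Tr}\Big\{\hat\Gamma_T(h;\theta)[\delta_TI+\hat\Gamma_T(0;\theta)]^{-1}\hat\Gamma_T(h;\theta)'[\delta_TI+\hat\Gamma_T(0;\theta)]^{-1}\Big\} \tag{2.3}$$

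over a compact set $\Theta$ containing $\theta_0$. The GCov estimator corresponds to $\delta_T=0$. The hypothesis behind the consistency of both is

$$\Gamma(1;\theta)=\dots=\Gamma(H;\theta)=0\quad\Longrightarrow\quad\theta=\theta_0. \tag{2.4}$$

### 2.3 Nonlinear Transformations

As in Hong (1999) and Velasco (2022), we measure dependence through characteristic functions. Fix weights $w_k>0$ with $\sum_kw_k^2=1$ and frequencies $s_k\in\mathbb R^n$, and set

$$a_{2k-1}(u)=w_k\cos(s_k'u),\qquad a_{2k}(u)=w_k\sin(s_k'u),\qquad k\ge1. \tag{2.5}$$

We call the system *joint* if $(s_k)$ is dense in $\mathbb R^n$. All its autocovariances at lag $h$ then vanish if and only if $u_t(\theta)$ and $u_{t-h}(\theta)$ are independent.

We call it *componentwise* if the $s_k$ lie on the coordinate axes and are dense in each axis. Each function then involves one residual series, as in Giancaterini et al. (2025). The autocovariances at lag $h$ vanish if and only if each component of $u_t(\theta)$ is independent of each component of $u_{t-h}(\theta)$.

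## 3 Identification from Finitely Many Lags

### 3.1 Definition

**Definition 1:**

i) $\mathcal I_H$ is the set of $\theta\in\mathbb R^{pn^2}$ such that $u_t(\theta)$ and $u_{t-h}(\theta)$ are independent for each $h=1,\dots,H$.

ii) $\mathcal I_H^c$ is the set of $\theta$ such that $u_{i,t}(\theta)$ and $u_{k,t-h}(\theta)$ are independent for all $i,k$ and each $h=1,\dots,H$.

We have $\theta_0\in\mathcal I_H\subset\mathcal I_H^c$. No choice of transformations can exclude a point of $\mathcal I_H$, and no componentwise choice can exclude a point of $\mathcal I_H^c$.

### 3.2 The Number of Lags

The main result is the following.

**Proposition 1:** If $E|u_t|<\infty$ and Assumption 2 holds, then $\mathcal I_{2p}=\{\theta_0\}$.

Neither the number of lags nor the non-Gaussianity condition can be improved in general.

**Proposition 2:**

i) For every $n\ge3$ and $p\ge1$, there is a model that satisfies Assumption 3, has finite moments of all orders, and has $\mathcal I_{2p-1}\ne\{\theta_0\}$.

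ii) Let $u_t=g_t+D\varepsilon_t$, where $(g_t)$ and $(\varepsilon_t)$ are independent i.i.d. sequences, $g_t$ is Gaussian, and no nonzero linear combination of $\varepsilon_t$ is Gaussian. Suppose that the true $\Phi_p$ is invertible. If Assumption 2 fails, then $(u_t(\theta))$ is i.i.d. for some $\theta\ne\theta_0$.

Proofs: See Section 4.1 and Appendix A.

The decomposition in ii) exists for all infinitely divisible errors and all linear mixtures of independent shocks. For such errors, with a finite mean and an invertible $\Phi_p$, the first $2p$ lags therefore identify $\theta_0$ whenever the whole law of the process does.

Under this decomposition, Assumption 2 is a rank condition. Let $A$ be the companion matrix of (2.1) and $G=(I,0,\dots,0)'$, so that $X_t=AX_{t-1}+Gu_t$. The proof of ii) shows that Assumption 2 is equivalent to

$$\mathrm{rank}\,(GD,\,AGD,\,\dots,\,A^{np-1}GD)=np.$$

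Suppose that $D$ is a single nonzero column, taken as the last basis vector. The determinant of this matrix is a polynomial in $\theta_0$. It is nonzero for the chain $Y_{i,t}=Y_{i+1,t-p}+u_{i,t}$, $i<n$, with $Y_{n,t}=u_{n,t}$. Hence one non-Gaussian shock identifies all $pn^2$ coefficients for almost every $\theta_0$.

Proposition 1 rests on two lemmas.

**Definition 2:** The *response* of a filter $(B_j)$ to a vector $x$ is the sequence $(B_jx)_{j\in\mathbb Z}$. It has an *$H$-isolated term* at $j$ if $B_jx\neq0$ and $B_{j+h}x=0$ for $1\le|h|\le H$.

**Lemma 1:** Let $(u_t)$ be i.i.d. with $E|u_t|^\epsilon<\infty$ for some $\epsilon>0$. Let $(B_j)$ be any real matrices that decay geometrically as $|j|\to\infty$, and put $e_t=\sum_jB_ju_{t-j}$. Suppose that each component of $e_t$ is independent of each component of $e_{t-h}$, for $h=1,\dots,H$. If no response has an $H$-isolated term, then every component of $B_ju_t$ is Gaussian, for every $j$.

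**Lemma 2:** If $E|u_t|<\infty$ and $\theta\in\mathcal I_{2p}$, there are positive definite matrices $\Sigma$ and $\Omega$ such that $B(z)\Sigma B(1/z)'=\Omega$.

Proofs: See Appendix A.

Lemma 2 says that the filter is all-pass, even though the errors may have no variance. The responses then obey a recursion of order $p$, whatever the dimension. This recursion permits an isolated term only in directions that the filter leaves unchanged, and Lemma 1 applies to the remaining directions.

### 3.3 Errors without a Mean

Models of bubbles often have errors with Cauchy-like or heavier tails. Finitely many lags still suffice.

**Proposition 3:** Under Assumption 3, $\mathcal I_{np}=\{\theta_0\}$.

Proof: See Appendix A.

For $n=1$, this gives $H=p$ for every non-Gaussian error satisfying Assumption 1. Fewer lags cannot work, since $u_t-\Phi_pu_{t-p}$ is pairwise independent at lags $1,\dots,p-1$.

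### 3.4 Componentwise Transformations

Section 4.2 shows that $\mathcal I_H^c$ can be larger than $\{\theta_0\}$ for every $H$. For many usual distributions, however, componentwise transformations work with the smallest possible number of lags.

**Proposition 4:** Suppose that Assumption 3 holds, together with one of the following conditions:

i) $u_t$ is infinitely divisible.

ii) For some $\gamma>0$, $E|u_t|^\gamma<\infty$ and $E|a'u_t|^{2\gamma}=\infty$ for all $a\ne0$.

iii) For some $\gamma>0$, $E\exp(|u_t|^{1+\gamma})<\infty$.

Then $\mathcal I_p^c=\{\theta_0\}$.

Proof: See Appendix A.

Condition i) covers stable errors, including the Cauchy. Condition ii), with $\gamma=3$, covers the multivariate Student errors with four degrees of freedom simulated by Giancaterini et al. (2025).

### 3.5 Asymptotic Properties of the RGCov Estimator

The number of transformations needed for (2.4) is not known in advance. The ridge term makes it unnecessary to know it, because $K$ may grow at any speed and may exceed $T$.

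**Proposition 5:** Let $v_t(\theta)$ consist of the first $K_T$ functions in (2.5). Suppose that $n$ and $H$ are fixed, $K_T\to\infty$ and $\sqrt T\,\delta_T\to\infty$.

i) With the joint system, $\hat\theta_T\to\theta_0$ in probability under the conditions of Proposition 1 if $H\ge2p$, and under those of Proposition 3 if $H\ge np$. With the componentwise system, the same holds under the conditions of Proposition 4 if $H\ge p$.

ii) Take the joint system and $H\ge2p$, under the conditions of Proposition 1. There is a finite $K_0$ such that, for every fixed $K\ge K_0$, condition (2.4) holds on $\Theta$ and the Jacobian of $(\Gamma(h;\theta))_{h=1}^H$ at $\theta_0$ has full column rank. Moreover,

$$\hat\theta_T-\theta_0=O_p\big((1+\delta_T^{-1})/\sqrt T\big).$$

Proof: See Appendix A.

Part ii) verifies both the global and the local identification hypotheses of the fixed-$K$ theory, and it gives the rate $\sqrt T$ for a fixed ridge parameter. Spectral projections are continuous in $\theta$ at $\theta_0$. Hence the number of noncausal roots and the space of bubble-free portfolios are also estimated consistently.

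## 4 Counterexamples

### 4.1 Failure Caused by Too Few Lags

This subsection proves Proposition 2 i). Let $\ell(x)=e^{-|x|}/2$ be the Laplace density and $\lambda=1/20$. Let $u_{1,t}$ be Poisson with mean $\lambda$, and let $(u_{2,t},u_{3,t})$ have the density

$$e^\lambda\sum_{k\ge0}\frac{(-\lambda)^k}{k!}\,\ell(x-k)\,\ell(y-k). \tag{4.1}$$

This function is positive, because $\ell(x-k)\le e^k\ell(x)$ and $\exp(\lambda e^2)-1<1$. Its Fourier transform is

$$\frac{\exp\{-\lambda(e^{i(s+\tau)}-1)\}}{(1+s^2)(1+\tau^2)}.$$

Thus it integrates to one, and adding the same independent Poisson($\lambda$) variable to both coordinates produces two independent Laplace variables.

Let $u_{i,t}$ be Laplace for $i\ge4$, and let the blocks $u_{1,t}$, $(u_{2,t},u_{3,t})$, $u_{4,t},\dots,u_{n,t}$ be independent. All moments are finite. The characteristic function of $a'u_t$ has a complex pole unless $a_2=\dots=a_n=0$, in which case $a'u_t$ is a multiple of a Poisson variable. So Assumption 3 holds.

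Consider the model

$$Y_{1,t}=Y_{2,t-p}+u_{1,t},\qquad Y_{2,t}=Y_{3,t-p}+u_{2,t},\qquad Y_{i,t}=u_{i,t}\quad(i\ge3).$$

Define $\theta$ by changing the coefficient of $Y_{1,t-p}$ in the first equation from $0$ to $-1$. Then $u_{i,t}(\theta)=u_{i,t}$ for $i\ge2$, and

$$u_{1,t}(\theta)=u_{1,t}+u_{1,t-p}+u_{2,t-2p}+u_{3,t-3p}.$$

At lags that are not multiples of $p$, the residuals share no shock. At lag $p$, they share only the blocks $u_{1,t-p}$ and $(u_{2,t-3p},u_{3,t-3p})$. These enter $u_t(\theta)$ through $u_{1,t-p}+u_{3,t-3p}$, and they enter $u_{t-p}(\theta)$ through $u_{1,t-p}+u_{2,t-3p}$. The two sums are independent by construction. Hence $\theta\in\mathcal I_{2p-1}$. QED

### 4.2 Failure Caused by Componentwise Transformations

Without a mean, three variables with given marginal distributions can add up to different constants [Simons (1977), Puccetti et al. (2019)]. We use a construction of this kind. Let $P(N=k)=2^{-k}$ for $k\ge1$. Independently of $N$, let $u_t\in\mathbb R^3$ equal

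$$(2^N,\,2^N,\,-2^{N+1})',\qquad(2^{N+1},\,2,\,-2^{N+1})',\qquad(2,\,2^{N+1},\,-2^{N+1})'$$

with probabilities $1/2$, $1/4$ and $1/4$. All moments of order below one are finite. The distribution is discrete and is not contained in a plane, so Assumption 3 holds.

The sum $\sigma_t=u_{1,t}+u_{2,t}+u_{3,t}$ equals $0$ in the first case and $2$ otherwise. Given either value, $u_{1,t}$ and $u_{2,t}$ are each distributed as $2^N$, and $u_{3,t}$ as $-2^{N+1}$. Therefore $\sigma_t$ is independent of each component of $u_t$.

Take $p=1$ and $Y_t=u_t$. For any $c\in\mathbb R^3$, the matrix $\Phi_1=-c\,(1,1,1)$ gives $u_t(\theta)=u_t+c\,\sigma_{t-1}$. The variables $u_{i,t}$, $\sigma_{t-1}$, $u_{k,t-1}$ and $\sigma_{t-2}$ are mutually independent, and residuals two or more periods apart share no shock. Hence $\mathcal I_H^c$ contains a three-dimensional subspace for every $H$. Condition (2.4) fails for every componentwise choice of transformations, whereas $\mathcal I_3=\{\theta_0\}$ by Proposition 3.

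## 5 Conclusion

Pairwise independence of the residuals at $2p$ lags identifies a mixed causal-noncausal VAR($p$) with integrable errors, provided that no linear combination of $p$ consecutive observations is Gaussian. This number of lags is exact for $n\ge3$ and does not grow with the dimension. Combined with a ridge term and a growing system of transformations, it yields a consistent estimator without assuming condition (2.4).

Two questions remain open. We do not know whether $np$ can be replaced by $2p$ for arbitrary errors without a mean, or whether componentwise transformations suffice for arbitrary errors with a mean. The results also concern the global minimum of the criterion, and they do not exclude the local minima studied by Cubadda et al. (2024).

## Appendix A

We use four classical theorems.

- **Cramér** [Lukacs (1970)]: if a sum of two independent real variables is Gaussian, then both are Gaussian.
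- **Marcinkiewicz** [Lukacs (1970)]: a characteristic function of the form $e^{P}$, with $P$ a polynomial, is Gaussian.
- **Hadamard** [Boas (1954)]: if two nonzero entire functions of order at most $b$ have the same zeros, with multiplicities, their ratio is $e^P$ for a polynomial $P$ of degree at most $b$.
- **Matrix Fejér–Riesz** [Hannan (1970)]: a trigonometric matrix polynomial of degree at most $p$ that is positive definite on $|z|=1$ equals $C(z)^*C(z)$ there, for a matrix polynomial $C$ of degree at most $p$ that is invertible on $|z|\le1$.

### Preliminaries

Let $P_1$ and $P_2$ be the spectral projections of $A$ for the eigenvalues inside and outside the unit circle. Negative powers of $A$ are taken on the range of $P_2$. Then $X_t=\sum_j\Psi_jGu_{t-j}$, where $\Psi_j=A^jP_1$ for $j\ge0$ and $\Psi_j=-A^jP_2$ for $j<0$.

Let $\Delta$ be the true value of $(\Phi_1,\dots,\Phi_p)$ minus its value at $\theta$. We have

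$$u_t(\theta)-u_t=\Delta X_{t-1}=\sum_j\beta_ju_{t-j},\qquad 
\beta_j=\begin{cases}\Delta A^{j-1}P_1G,&j\ge1,\\-\Delta A^{j-1}P_2G,&j\le0.\end{cases} \tag{a.1}$$

Thus $B_0=I+\beta_0$, and $B_j=\beta_j$ for $j\ne0$. The matrix $(G,AG,\dots,A^{p-1}G)$ is block triangular with identity diagonal blocks, so it is invertible. We record three facts.

**(F1)** If $\beta_1=\dots=\beta_p=0$, then $\Delta P_1=0$. If $\beta_{-1}=\dots=\beta_{-p}=0$, then $\Delta P_2=0$, and hence $\beta_0=0$. Both statements follow from the invertibility just noted. They hold for a matrix $\Delta$ with any number of rows.

**(F2)** By the Cayley–Hamilton theorem, $\beta_0$ is a linear combination of the $\beta_j$ with $j<0$. Moreover, for fixed $h\ge0$, a polynomial in the entries of $(\beta_j,\beta_{j-h})$ that vanishes for all $j<0$ also vanishes at $j=0$. Indeed, on $j\le0$ it is a finite linear combination of terms $j^m\lambda^j$ with $\lambda\neq0$. It therefore obeys a linear recursion that expresses each value through earlier ones.

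**(F3)** For any matrix $D$ with $n$ rows, the columns of the $\Psi_jGD$, $j\in\mathbb Z$, span the smallest $A$-invariant subspace $\mathcal R(D)$ containing the columns of $GD$. One inclusion holds because each $\Psi_j$ is a polynomial in $A$. For the other, the span over $j\ge0$ is $A$-invariant. The span over $j<0$ is invariant under $A^{-1}$, and hence under $A$. Finally, $\Psi_0-A\Psi_{-1}=I$.

If $a'X_t$ is Gaussian, so is each $a'\Psi_jGu_t$, by Cramér's theorem. Since $\mathcal R(I)=\mathbb R^{np}$, Assumption 3 implies Assumption 2. In the same way, Assumption 1 implies that no nonzero linear combination of $X_t$ is constant.

### Proof of Lemma 1

**a) A basic inequality**

Fix indices $(j,i,h,k)$ with $1\le|h|\le H$, and put $\xi=(B_ju_{-j})_i$ and $\xi^*=(B_{j+h}u_{-j})_k$. Then

$$(e_{i,0},e_{k,h})=(\xi,\xi^*)+(Z,Z^*),$$

where the two pairs on the right are independent. Choose $M\ge1$ such that $P(|Z|\le M,\,|Z^*|\le M)\ge1/2$. We restrict to this event and use the independence of $e_{i,0}$ and $e_{k,h}$. For every nondecreasing $\varphi\ge0$, this gives

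$$E[\varphi(|\xi|)\varphi(|\xi^*|)]\le2\,E\varphi(|e_{i,0}|+M)\;E\varphi(|e_{k,0}|+M). \tag{a.2}$$

After projecting $u_t$ on the orthogonal complement of $\bigcap_j\ker B_j$, we may assume that

$$\|x\|=\max_{j,i}|(B_jx)_i|$$

is a norm. Let $\rho_j=\max_{\|x\|=1}\max_i|(B_jx)_i|$. These numbers decay geometrically, and the choice of norm ensures that $\rho_j\le1$. Put $S=\sum_j\rho_j\|u_{-j}\|$, so that $|e_{i,0}|\le S$ for all $i$.

The set of triples $(x,j,i)$ with $\|x\|=|(B_jx)_i|=1$ is compact, since $\rho_j=1$ for only finitely many $j$. On this set, the continuous function $\max_{k,\,1\le|h|\le H}|(B_{j+h}x)_k|$ is positive, because no response has an isolated term. It is therefore at least some $c\in(0,1]$.

Consequently, every $x$ satisfies $|(B_jx)_i|=\|x\|$ and $|(B_{j+h}x)_k|\ge c\|x\|$ for some $(j,i,h,k)$ in a fixed finite list. Summing (a.2) over this list gives

$$E[\varphi(\|u_0\|)\,\varphi(c\|u_0\|)]\le C\,[E\varphi(S+M)]^2, \tag{a.3}$$

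where $C$ and $M$ do not depend on $\varphi$.

**b) Existence and growth of moments**

Take $\varphi(r)=r^m$ in (a.3). If $u_0$ has a finite moment of order $m>0$, so does $S$, and then $u_0$ has a finite moment of order $2m$. Starting from $m=\epsilon$, all moments are finite.

Let $\mu_m=(E\|u_0\|^m)^{1/m}$ for $m\ge1$. Minkowski's inequality and (a.3) give $\mu_{2m}\le C_1(\mu_m+1)$, with $C_1$ independent of $m$. Hence $\mu_m\le C_2m^\kappa$ for some $\kappa\ge1$. Markov's inequality with $m=(r/(eC_2))^{1/\kappa}$ yields $P(\|u_0\|>r)\le\exp(-c_1r^{1/\kappa})$ for large $r$. The property

$$\Lambda_\alpha(\lambda):=\log E\exp(\lambda\|u_0\|^\alpha)<\infty\quad\text{for all }\lambda>0 \tag{a.4}$$

therefore holds for $\alpha=\alpha_0:=1/(2\kappa)$.

**c) Improving the exponent**

Suppose that (a.4) holds for some $\alpha\in[\alpha_0,1]$. The function $\Lambda_\alpha$ is convex and vanishes at zero, and $\rho_j\le1$. Since $S^\alpha\le\sum_j\rho_j^\alpha\|u_{-j}\|^\alpha$, we get

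$$\log E\,e^{\lambda S^\alpha}\le\sum_j\Lambda_\alpha(\lambda\rho_j^\alpha)\le R\,\Lambda_\alpha(\lambda),\qquad R=\sum_j\rho_j^{\alpha_0}.$$

Apply (a.3) with $\varphi(r)=\exp(\lambda r^\alpha)$. As $c^\alpha\ge c$,

$$\Lambda_\alpha((1+c)\lambda)\le2R\,\Lambda_\alpha(\lambda)+2M\lambda+\log C.$$

Fix $b>1$ with $(1+c)^b>2R$. This choice does not depend on $\alpha$. Iterating the inequality gives $\Lambda_\alpha(\lambda)=O(\lambda^b)$ as $\lambda\to\infty$.

Chernoff's bound then gives $P(\|u_0\|^\alpha>y)\le\exp(-c_2y^{b/(b-1)})$ for large $y$. So (a.4) holds for every exponent below $\alpha b/(b-1)$. After finitely many steps it holds for $\alpha=1$, and then

$$\log E\,e^{\lambda|u_0|}=O(\lambda^b),\qquad\lambda\to\infty. \tag{a.5}$$

**d) Cumulants**

Fix any $(j,i,h,k)$ as in a), and let $F(s,\tau)=E\exp(s\xi+\tau\xi^*)$ for complex $s,\tau$. By (a.5), $F$ is entire and of order at most $b$ in $\tau$. The moment generating functions $F_Z$ of $(Z,Z^*)$, $\psi_1$ of $e_{i,0}$ and $\psi_2$ of $e_{k,h}$ are also entire, and

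$$F(s,\tau)F_Z(s,\tau)=\psi_1(s)\psi_2(\tau).$$

Let $s$ range over a disc around zero on which $\psi_1\ne0$. The zeros of $F(s,\cdot)$ lie in the discrete set $\{\psi_2=0\}$. The multiplicity at each point of that set is given by a contour integral that is continuous in $s$, so it is constant.

By Hadamard's theorem, near the origin $\log F(s,\tau)-\log F(0,\tau)$ is a polynomial in $\tau$ of degree at most $b$. Its coefficient of $s\tau^r$ vanishes for $r>b$, that is,

$$\mathrm{cum}(\xi,\underbrace{\xi^*,\dots,\xi^*}_{r})=0,\qquad r>b. \tag{a.6}$$

The derivation of (a.6) uses only (a.5) and the independence hypothesis.

Now let $\eta$ be a component of $B_ju_0$. For $r>b$, let $x_r$ be the vector with entries $\mathrm{cum}(u_{l,0},\eta,\dots,\eta)$, with $r$ copies of $\eta$. By (a.6), $B_{j+h}x_r=0$ for $1\le|h|\le H$. Since no response has an isolated term, $B_jx_r=0$.

One entry of $B_jx_r$ is the cumulant of $\eta$ of order $r+1$. So $\eta$ has an entire characteristic function and finitely many nonzero cumulants. It is Gaussian by Marcinkiewicz's theorem. QED

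### Proof of Lemma 2

Write $e_t=u_t(\theta)$. Shifts do not affect independence, so we take $Eu_t=0$.

**a) A substitute for the variance**

Fix $i,k$ and $1\le h\le2p$, and let $q_j(x)=(B_{j+h}x)_i(B_jx)_k$. The product $e_{i,h}e_{k,0}$ is integrable with mean zero, by independence. It equals $\sum_jq_j(u_{-j})$ plus terms involving two different shocks. The latter terms converge absolutely in $L^1$ and have mean zero. So $\sum_jq_j(u_{-j})$ is integrable with mean zero.

If a sum of two independent variables is integrable, both are. Hence each $q_j$ belongs to the finite-dimensional space of quadratic forms $q$ with $E|q(u_0)|<\infty$. On this space, $E|q(u_0)|$ is bounded by a constant times the norm of the coefficients of $q$. Therefore $\sum_jE|q_j(u_0)|<\infty$, and the form $Q_{ikh}=\sum_jq_j$ satisfies $EQ_{ikh}(u_0)=0$.

Identify quadratic forms with symmetric matrices, and let $\mathcal L$ be the span of the $Q_{ikh}$. Since $u_0$ is not concentrated on a hyperplane, $\mathcal L$ does not meet the compact convex set of positive semidefinite matrices with unit trace. By separation, there is a symmetric $\Sigma$ such that $\mathrm{Tr}(\Sigma Q)$ is zero on $\mathcal L$ and positive on that set. Thus $\Sigma$ is positive definite and

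$$\sum_jB_{j+h}\Sigma B_j'=0,\qquad h=1,\dots,2p. \tag{a.7}$$

**b) From $2p$ lags to all lags**

Let $\tilde Y_t$ solve (2.1) with $N(0,\Sigma)$ errors, and let $\tilde e_t=\Phi(L;\theta)\tilde Y_t$. By (a.7), $\tilde e_t$ is uncorrelated at lags $1,\dots,2p$. The Fejér–Riesz theorem, applied to the inverse spectral density, shows that $\tilde Y_t$ also has a causal VAR($p$) representation with a nonsingular innovation variance.

Let $\mathcal X\subset L^2$ be the span of the components of $\tilde Y_{1-p},\dots,\tilde Y_0$. It has dimension $np$. Let $\mathsf P$ be the orthogonal projection on $\mathcal X$, and let $U$ be the forward shift. For $t\ge1$, the causal representation shows that the projection of $\tilde e_t$ on the whole past up to time $0$ is $\mathsf P\tilde e_t$. Consequently,

$$E[\tilde e_t\tilde e_s']=E[(\mathsf P\tilde e_t)(\mathsf P\tilde e_s)'],\qquad \mathsf P\tilde e_{t+1}=\mathsf PU\mathsf P\tilde e_t,\qquad s\le0<t. \tag{a.8}$$

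Let $\mathcal F_m$ be spanned by the components of $\mathsf P\tilde e_1,\dots,\mathsf P\tilde e_m$, and $\mathcal G$ by those of $\mathsf P\tilde e_{1-p},\dots,\mathsf P\tilde e_0$. By (a.7) and (a.8), $\mathcal F_{p+1}\perp\mathcal G$, so

$$\dim\mathcal F_{p+1}+\dim\mathcal G\le np.$$

The components of $\tilde e_1,\dots,\tilde e_p$ span a subspace of $\mathcal X+U^p\mathcal X$. It has dimension $np$, because $\Phi(0;\theta)=I$. An element of this subspace is determined by its projections on $\mathcal X$ and $U^p\mathcal X$, which lie in $\mathcal F_p$ and $U^p\mathcal G$. Hence

$$\dim\mathcal F_p+\dim\mathcal G\ge np.$$

It follows that $\mathcal F_{p+1}=\mathcal F_p$. By (a.8), $\mathcal F_{m+1}=\mathcal F_1+\mathsf PU\mathcal F_m$, so $\mathcal F_m=\mathcal F_p$ for all $m\ge p$. All these spaces are orthogonal to $\mathcal G$, and $\tilde e_t$ is therefore a white noise.

Thus $B(z)\Sigma B(1/z)'$ equals the constant matrix $\Omega=V(\tilde e_t)$. This matrix is nonsingular because the rational function $\det B$ is not identically zero. QED

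### Proof of Proposition 1

Let $\theta\in\mathcal I_{2p}$. By Lemma 2, $B(z)$ and $\Phi(z;\theta)$ are invertible on the unit circle, and

$$B(1/z)'\Omega^{-1}B(z)=\Sigma^{-1},\qquad \Phi(1/z;\theta)'\,\Omega^{-1}B(z)=\Phi(1/z;\theta_0)'\,\Sigma^{-1}. \tag{a.9}$$

Let $W=\{x\in\mathbb R^n:B(z)x\equiv x\}$.

**a) Only vectors of $W$ have a response with a $2p$-isolated term**

Suppose that the response to $x$ has such a term at $j$. Write

$$B(z)x=y^-(z)+z^jB_jx+y^+(z),$$

where $y^-$ contains the powers up to $j-2p-1$ and $y^+$ the powers from $j+2p+1$ onwards. Multiply by $\Phi(1/z;\theta)'\Omega^{-1}$. The three products have their powers in the disjoint sets

$$(-\infty,\,j-2p-1],\qquad[j-p,\,j],\qquad[j+p+1,\,\infty).$$

By (a.9), their sum has its powers in $[-p,0]$. The coefficient of $z^j$ is $\Omega^{-1}B_jx\ne0$, so $-p\le j\le0$. The first and third products must then vanish, and invertibility on the unit circle gives $y^-=y^+=0$.

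Thus $B(z)x=z^jB_jx$ as rational functions. Since $B(0)=I$, this forces $j=0$ and $x\in W$.

**b) Separating $W$ from the other directions**

For $w\in W$, the first identity in (a.9) gives $w'\Omega^{-1}B(z)=w'\Sigma^{-1}$. At $z=0$ this reads $w'\Omega^{-1}=w'\Sigma^{-1}$. Hence $w'\Sigma^{-1}[B(z)-I]=0$.

Let $\Pi$ be the projection with kernel $W$ that is orthogonal for the inner product $x'\Sigma^{-1}y$. The function $B(z)-I$ vanishes on $W$ and takes its values in the range of $\Pi$. Therefore

$$\Pi B(z)=B(z)\Pi,\qquad B_j=B_j\Pi\quad(j\ne0).$$

**c) Conclusion**

The process $\Pi u_t(\theta)=\sum_jB_j\Pi u_{t-j}$ is pairwise independent at lags $1,\dots,2p$. No response of the filter $(B_j\Pi)$ has a $2p$-isolated term, since by a) this would require $\Pi x\in W$, that is, $\Pi x=0$. By Lemma 1, every component of $\beta_ju_t$ is Gaussian for $j\ne0$.

By (F2), $\beta_0u_t$ has moments of all orders. On the subspace of vectors $a$ for which $a'u_t$ has all moments, each cumulant of $a'u_t$ is a polynomial in $a$. The cumulants of order three and above of $(\beta_ju_t)_i$ vanish for $j<0$, so by (F2) they vanish for $j=0$. The normal distribution is determined by its moments, so $(\beta_0u_t)_i$ is Gaussian.

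By (a.1), each component of $\Delta X_{t-1}$ is a convergent sum of independent Gaussian variables, and is therefore Gaussian. Assumption 2 gives $\Delta=0$. QED

### Proof of Proposition 2 ii)

By Cramér's theorem and (F3), $a'X_t$ is Gaussian if and only if $a\in\mathcal R(D)^\perp$. Suppose that this subspace is nonzero. It is invariant under $A'$. Let the rows of $C$ be a basis of a minimal nonzero real invariant subspace of it.

Then $CGD=0$ and $CA=\Lambda C$. The eigenvalues of $\Lambda$ have a common modulus different from one, and they are nonzero because $\Phi_p$ is invertible. The process

$$Z_t=CX_t=\Lambda Z_{t-1}+CGg_t$$

is Gaussian with a nonsingular variance $V$. In particular, $CGg_t$ is not constant.

For $\Delta=MC$, we have $u_t(\theta)=\zeta_t+D\varepsilon_t$ with $\zeta_t=g_t+MZ_{t-1}$. The process $(\zeta_t)$ is Gaussian and independent of $(\varepsilon_t)$. It suffices to find $M\neq0$ that makes it a white noise.

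If the modulus is below one, take $M=-\mathrm{Cov}(g_t,Z_t)(V\Lambda')^{-1}$. Then $\zeta_t$ is uncorrelated with $Z_t$ and with $g_{t+1},g_{t+2},\dots$. Hence it is uncorrelated with every later $\zeta_{t+h}$.

If the modulus is above one, take $M=-\mathrm{Cov}(g_t,Z_{t-1})V^{-1}$. Then $\zeta_t$ is uncorrelated with $Z_{t-1}$ and with $g_{t-1},g_{t-2},\dots$. Hence it is uncorrelated with every earlier $\zeta_{t-h}$.

In both cases $M$ equals $V(g_t)G'C'$ times an invertible matrix. It is nonzero because $CGg_t$ is not constant. QED

### Proof of Proposition 3

We prove the following statement by induction on $n$, for fixed $d\ge1$.

*Let $B=P/q$, where $P$ is an $n\times n$ matrix polynomial and $q$ is a scalar polynomial with no zero on the unit circle. Suppose that both have degree at most $d$, that $P(0)=I$ and that $q(0)=1$. If Assumption 3 holds and $e_t=B(L)u_t$ is pairwise independent at lags $1,\dots,d$, then $B\equiv I$.*

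The proposition follows by taking $d=np$, $q=\det\Phi(\cdot\,;\theta_0)$ and $P=\Phi(\cdot\,;\theta)\,\mathrm{adj}\,\Phi(\cdot\,;\theta_0)$.

**a) Isolated terms**

Suppose that the response to $x$ has a $d$-isolated term at $j$, and write $B(z)x=y^-+z^jB_jx+y^+$ as before. Let $d'=\deg q$. After multiplication by $q$, the three parts have their powers in the disjoint sets

$$(-\infty,\,j+d'-d-1],\qquad[j,\,j+d'],\qquad[j+d+1,\,\infty).$$

Both end coefficients of the middle part are nonzero, and the sum $P(z)x$ has its powers in $[0,d]$. Hence $j\ge0$ and $j+d'\le d$, and the outer parts vanish. As $B(0)=I$, we get $B(z)x\equiv x$.

**b) Induction**

Some $B_j$ is nonzero. By Lemma 1 and Assumption 3, some response has a $d$-isolated term. So there is $x\ne0$ with $B(z)x\equiv x$, which settles the case $n=1$.

For $n>1$, let $\pi$ be an $(n-1)\times n$ matrix with kernel $\mathbb Rx$ and right inverse $\pi^+$. Then $\pi e_t=\bar B(L)\pi u_t$, where $\bar B=\pi B\pi^+$. The induction hypothesis applies and gives $\pi e_t=\pi u_t$.

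Let $1\le|h|\le d$. Since $B_hx=0$, the vector $\xi=B_hu_0$ is a function of $\pi u_0=\pi e_0$, so it is independent of $e_h$. It is also independent of $\zeta=e_h-\xi$. In terms of characteristic functions,

$$\phi_\zeta(s)=\phi_{e_h}(s)\,\phi_\xi(-s)=\phi_\zeta(s)\,|\phi_\xi(s)|^2.$$

Hence $|\phi_\xi|=1$ near zero, $\xi$ is constant, and $B_h=0$.

Every $y$ with $B_0y\ne0$ therefore has a response with a $d$-isolated term, and a) gives $B(z)y\equiv y$. Such vectors are dense because $B_0x=x\ne0$. So $B\equiv I$. QED

### Proof of Proposition 4

Let $\theta\in\mathcal I_p^c$. In each case we define a relation $a\sim c$ on $\mathbb R^n$ with three properties:

1. It is given by polynomial equations in $(a,c)$ that are linear in $a$.
2. $c\sim c$ implies $c=0$.
3. $a\sim c$ whenever $a'$ is a row of $B_j$, $c'$ is a row of $B_{j+h}$ and $1\le|h|\le p$.

We use the notation of part a) of the proof of Lemma 1.

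In case i), let $a\sim c$ mean that $(a'x)(c'x)=0$ almost everywhere for the Lévy measure of $u_t$. This asks a quadratic form to lie in a linear subspace, which gives property 1. Property 2 follows from Assumption 3. The pairs $(\xi,\xi^*)$ and $(Z,Z^*)$ are infinitely divisible, so their Lévy measures add. Their sum has independent components, so its Lévy measure is concentrated on the axes. This gives property 3.

In case ii), let $a\sim c$ mean that $E|(a'u_t)(c'u_t)|^\gamma<\infty$. This again defines a linear subspace of quadratic forms. Property 2 is assumed, and property 3 is (a.2) with $\varphi(r)=r^\gamma$.

In case iii), Young's inequality gives (a.5) with $b=1+1/\gamma$. Let $a\sim c$ mean that $\mathrm{cum}(a'u_t,c'u_t,\dots,c'u_t)=0$ whenever there are more than $b$ copies of $c'u_t$. Property 1 is clear, property 2 follows from Marcinkiewicz's theorem and Assumption 3, and property 3 is (a.6).

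Now fix $1\le h\le p$. For $j<0$, each row of $\beta_j$ is related to each row of $\beta_{j-h}$. By (F2), this remains true for $j=0$. Each row of $B_0$ is also related to each row of $\beta_{-h}$. Since $B_0-\beta_0=I$, linearity shows that every vector is related to each row of $\beta_{-h}$. Property 2 gives $\beta_{-h}=0$.

By (F1), $\Delta P_2=0$ and $B_0=I$. Properties 1 to 3 then give $\beta_h=0$ for $h=1,\dots,p$. By (F1) again, $\Delta P_1=0$, so $\Delta=0$. QED

### Proof of Proposition 5

**1) Consistency**

Let $m_K(\theta)$ stack the entries of $\Gamma(1;\theta),\dots,\Gamma(H;\theta)$ for the first $K$ functions, and let $\hat m_K(\theta)$ be its sample counterpart. Since $|v_t(\theta)|\le1$, the eigenvalues of $\hat\Gamma_T(0;\theta)$ lie in $[0,1]$. Therefore

$$(1+\delta_T)^{-2}|\hat m_{K_T}(\theta)|^2\le L_T(\theta)\le\delta_T^{-2}|\hat m_{K_T}(\theta)|^2.$$

At $\theta_0$, the $v_t$ are i.i.d. in the unit ball. The products $(v_t-Ev_t)(v_{t-h}-Ev_t)'$ are bounded and orthogonal across $t$, and $E|\bar v-Ev_t|^2\le1/T$. Hence $E|\hat m_K(\theta_0)|^2\le C/T$ with $C$ independent of $K$. For fixed $K$ and large $T$, the inequality $L_T(\hat\theta_T)\le L_T(\theta_0)$ gives

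$$|\hat m_K(\hat\theta_T)|\le|\hat m_{K_T}(\hat\theta_T)|=O_p\big((1+\delta_T^{-1})/\sqrt T\big)=o_p(1). \tag{a.10}$$

Let $\mathcal N$ be an open neighborhood of $\theta_0$. The open sets $\{m_K\ne0\}$ increase with $K$. By the relevant identification result, they cover the compact set $\Theta\setminus\mathcal N$. So $|m_K|$ is bounded away from zero on that set for some $K$.

For this $K$, the uniform ergodic theorem for bounded continuous functions gives $\sup_\Theta|\hat m_K-m_K|\to0$. With (a.10), $P(\hat\theta_T\in\mathcal N)\to1$.

**2) The rank condition**

Assume the conditions of part ii). Then $m_K$ is continuously differentiable, by dominated convergence. Let $\Delta$ be a direction in the kernel of its Jacobian at $\theta_0$ for every $K$, and define $\beta_j$ by (a.1). We show that $\Delta=0$.

By density and continuity, the derivative in this direction of the covariance between $e^{is'u_h(\theta)}$ and $e^{i\tau'u_0(\theta)}$ vanishes for all $s,\tau$. Centering $u_t$ only multiplies this derivative by a factor of modulus one, so we take $Eu_t=0$. Let $f=\log\phi$ near zero, where $\phi$ is the characteristic function of $u_t$. By (a.1), the derivative equals $\phi(s)\phi(\tau)$ times the left side of

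$$s'\beta_h\nabla f(\tau)+\tau'\beta_{-h}\nabla f(s)=0,\qquad h=1,\dots,2p. \tag{a.11}$$

Let $\mathcal S$ be the subspace of real vectors $c$ for which $c'\nabla f$ is linear near zero. By (a.11), it contains the rows of $\beta_h$ for $1\le|h|\le2p$.

For $c\in\mathcal S$, write $c'\nabla f(\tau)=-l(c)'\tau$. The vector $l(c)$ is real because $f(-\tau)=\overline{f(\tau)}$. The restriction of $f$ to $\mathcal S$ is quadratic near zero. So the variables $c'u_t$, $c\in\mathcal S$, are jointly Gaussian, with the positive definite covariance $c_1'l(c_2)$. We can therefore extend $l$ to a positive definite matrix $\Sigma$, by taking the remaining diagonal block large enough. Then (a.11) becomes

$$\beta_h\Sigma=-\Sigma\beta_{-h}',\qquad h=1,\dots,2p. \tag{a.12}$$

We extend (a.12) to all $h\ge1$ by the usual argument of partial realization theory. Denote its two sides by $a_h$ and $b_h$. The columns of $A^{h-1}P_1G$, $h=1,\dots,p$, span the range of $P_1$. Those of $A^{-h-1}P_2G$, $h=1,\dots,p$, span the range of $P_2$. Hence there are matrices $R_k$ and $M_m$ such that

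$$a_h=\sum_{k=1}^pa_{h-k}R_k,\qquad b_h=\sum_{m=1}^pM_mb_{h-m},\qquad h>p.$$

If $h>2p$ and the two sequences agree before $h$, both $a_h$ and $b_h$ equal $\sum_{k,m}M_ma_{h-k-m}R_k$. So (a.12) holds for all $h\geq1$, and by transposition for all $h\ne0$.

Let the columns of $D$ span $\mathcal S^\perp$. Then

$$D'\Sigma^{-1}\beta_h=-(\beta_{-h}D)'\Sigma^{-1},\qquad h\ne0.$$

The right side vanishes for $1\le|h|\le p$. By (F1), $D'\Sigma^{-1}\Delta=0$, so the left side vanishes for every $h$. Thus $\beta_hD=0$ for $h\ne0$, and by (F2) also for $h=0$.

All rows of all the $\beta_h$ therefore lie in $\mathcal S$. By (a.1), $\Delta X_{t-1}$ is Gaussian, and Assumption 2 gives $\Delta=0$.

**3) Finitely many transformations and the rate**

The kernels of the Jacobians decrease with $K$ and have a trivial intersection, so they are trivial for large $K$. For such a $K$, the point $\theta_0$ is an isolated zero of $m_K$. The covering argument in 1) excludes all other zeros in $\Theta$ once $K$ is at least some $K_0$.

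Fix $K=K_0$. The derivatives of the transformed residuals are bounded by a constant times $|X_{t-1}|$, which is integrable. So the Jacobian of $\hat m_K$ converges to that of $m_K$, uniformly on a ball around $\theta_0$. By consistency and the rank condition, there is $c>0$ such that, with probability tending to one,

$$c\,|\hat\theta_T-\theta_0|\le|\hat m_K(\hat\theta_T)-\hat m_K(\theta_0)|.$$

The rate follows from (a.10) and $\hat m_K(\theta_0)=O_p(T^{-1/2})$. QED
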